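\documentclass[11pt,a4paper]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\e}{\varepsilon}
\newcommand{\Div}{\operatorname{Div}}
\newcommand{\dev}{\operatorname{dev}}
\newcommand{\supp}{\operatorname{supp}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}
\title[Pointwise strong stationarity for nonsmooth fluids]{Optimal control of nonsmooth fluids: pointwise strong stationarity holds exactly up to dimension three}
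\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the distributed optimal control of stationary incompressible flows whose stress is a nonsmooth function of the strain rate. In dimensions two and three, we prove that local minimizers satisfy a \emph{pointwise strong stationarity system} for every directionally differentiable constitutive law with standard monotonicity and growth. No structure of the set of kinks, no smallness of the data and no uniqueness of the state are required. The proof rests on a convexity theorem: in these dimensions, every positively one-homogeneous, symmetric rank-one convex function of the strain is convex. We then show that the result is sharp. It fails in every dimension $N\ge4$, and it fails for all $N\ge 2$ if the stress may depend on the full gradient. Without directional differentiability, even \emph{Clarke's adjoint inclusion} can fail at the unique global minimizer of a planar problem.
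\end{abstract}

\maketitle

\section{Introduction}
A first-order theory for a nonsmooth control problem should provide an adjoint equation whose multiplier obeys a condition at almost every point, and which carries all the information in the primal, or Bouligand (B), optimality condition. Such \emph{strong stationarity} systems go back to Mignot \cite{Mignot}. They are known for semilinear equations \cite{MeyerSusu,CCMW} and for quasilinear equations with a coefficient that is a nonsmooth function of the state \cite{CNR}. Their derivation ends with a localization: an integral inequality holds for all linearized states, these are dense in $L^2$, and so the inequality holds pointwise.

This last step is not available when the nonsmooth function acts on derivatives of the state, because strain fields form a proper closed subspace of $L^2$. For static elastoplasticity, Herzog, Meyer and Wachsmuth \cite{HMW} obtained strong stationarity for a modified problem with additional controls. The work closest to ours, and our starting point, is that of De los Reyes and Quiloango \cite{DQ} on the shear-thickening law
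\begin{equation}\label{eq:DS}
 \sa(E)=\mu E+\nu\max(0,|E|-g)\frac{E}{|E|}
\end{equation}
from \cite{DS}. Their system \cite[Theorem 5.1]{DQ} contains an inequality on the set $\{|\e\bar y|=g\}$ in integrated form, tested with the strain rates of solenoidal fields. The law \eqref{eq:DS} has a single smooth kink surface. For thresholds with edges and corners, or for general anisotropic laws, the integrated inequality amounts locally to a quasiconvexity condition in the sense of Morrey, whereas a pointwise multiplier requires convexity. The question is whether the two conditions differ.

We show that they do not differ in the physical dimensions, and that they do in all higher ones. The problem under consideration is
\begin{subequations}\label{eq:P}
\begin{align}
 &\min_{(y,u)\in Y\times U}\ J(y,u)\\
 &\text{subject to}\quad
 \int_\Omega\big(\sa(x,\e y)-\varrho\,y\otimes y\big):\e v=\int_\Omega u\cdot v\quad\text{for all }v\in Y.\label{eq:state}
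\end{align}
\end{subequations}
Here $\Omega\subset\R^N$ is a bounded Lipschitz domain, $\varrho\ge0$, $\frac{3N}{N+2}<r<\infty$, and
\[
 Y=\{y\in W_0^{1,r}(\Omega)^N:\nabla\cdot y=0\},\qquad U=L^2(\Omega)^N,\qquad \e y=\tfrac12(\nabla y+\nabla y^T).
\]
The cost $J$ is any Fr\'echet differentiable functional on $U\times U$, for instance
\begin{equation}\label{eq:tracking}
 J(y,u)=\tfrac12\norm{y-z_d}^2+\tfrac\alpha2\norm{u-u_d}^2,\qquad\alpha>0 .
\end{equation}
With a pressure $\pi$, equation \eqref{eq:state} is the weak form of
\[
 -\Div\sa(x,\e y)+\varrho\,(y\cdot\nabla)y+\nabla\pi=u,\quad\nabla\cdot y=0\quad\text{in }\Omega,\qquad y=0\quad\text{on }\partial\Omega .
\]
We write $\Sym$ for the symmetric $N\times N$ matrices and $\Sym_0$ for the trace-free ones.

\begin{assumption}\label{ass}
The map $\sa:\Omega\times\Sym_0\to\Sym_0$ is measurable in $x$, and $\sa(x,0)=0$. There are $\mu,L>0$ such that, for a.e.\ $x$ and all $E,F,H\in\Sym_0$,
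\begin{enumerate}
\item $(\sa(x,E)-\sa(x,F)):(E-F)\ge\mu(1+|E|+|F|)^{r-2}|E-F|^2$;
\item $|\sa(x,E)-\sa(x,F)|\le L(1+|E|+|F|)^{r-2}|E-F|$;
\item the limit $\sa'(x,E;H)=\lim_{t\downarrow0}\,(\sa(x,E+tH)-\sa(x,E))/t$ exists.
\end{enumerate}
\end{assumption}

Our main result (Theorem \ref{th:main}) says that, for $N\in\{2,3\}$, every local minimizer has an adjoint state $p$ and an adjoint stress $\lambda$ that solve the adjoint equation and satisfy
\[
 \lambda(x):H\ \ge\ \e p(x):\sa'(x,\e\bar y(x);H)\qquad\text{for all }H\in\Sym_0\text{ and a.e. }x\in\Omega .
\]
For $r=2$ and $\varrho=0$, the setting of \cite{DQ}, this system is equivalent to B-stationarity (Theorem \ref{th:equiv}). The conclusion is false for $N\ge4$, and also for laws that depend on the full gradient (Theorem \ref{th:dim}). If Assumption \ref{ass}(3) is dropped, then even the weaker condition formed with Clarke's generalized Jacobian is false (Theorem \ref{th:clarke}). As in \cite{DQ}, there are no control constraints. Multivalued laws, such as Bingham's, are not treated.

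The dimension enters through Theorem \ref{th:convex}: for $N\le3$, one-homogeneous symmetric rank-one convex functions are convex. We deduce this from the theorem of Kirchheim and Kristensen \cite{KK}, which gives convexity at the points of the wave cone, and from the observation that this cone meets every plane. The neighbouring statements are false. There are nonconvex one-homogeneous quasiconvex functions of the full gradient \cite{Muller}, and nonconvex symmetric quasiconvex functions of linear growth \cite{DPR}. Without homogeneity, symmetric rank-one convexity does not even imply symmetric quasiconvexity for $N=3$ \cite{CDD,Gammer}.

Optimality systems for fluids with differentiable laws can be found in \cite{Slawig,WR,Arada}. For nonsmooth multiple integrals, Euler--Lagrange conditions have been formulated with generalized gradients \cite{Clarke} and with codifferentials \cite{Dolgopolik}. The multiplier rule proved here (Theorem \ref{th:rule}) yields a single multiplier in the Fr\'echet subdifferential, without convexity of the integrand.

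\emph{Outline.} Section \ref{s:convex} contains the convexity theorem and the multiplier rule. A primal optimality condition for \eqref{eq:P} is derived in Section \ref{s:primal}, and the two are combined in Section \ref{s:strong}. The counterexamples are given in Section \ref{s:sharp}.

\emph{Notation.} Norms $\norm{\cdot}$ without index and products $(\cdot,\cdot)$ are those of $L^2(\Omega)$. We put $a\odot\xi=\frac12(a\otimes\xi+\xi\otimes a)$, and $\dev F$ is the trace-free part of $F$. The space $\V=\{v\in C_c^\infty(\Omega)^N:\nabla\cdot v=0\}$ is dense in $Y$. \emph{Homogeneous} means positively homogeneous of degree one, unless another degree is named. In Sections \ref{s:convex}--\ref{s:strong} we assume $N\in\{2,3\}$.

\section{Homogeneous integrands and existence of multipliers}\label{s:convex}
In this section $\X$ is either $\Sym$ or $\Sym_0$.

\subsection{Convexity of homogeneous functions}
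The \emph{wave cone} is
\[
 \Lambda=\{a\odot\xi:\ a,\xi\in\R^N\}\cap\X .
\]
A function $\varphi:\X\to\R$ is \emph{$\Lambda$-convex}, or symmetric rank-one convex, if $t\mapsto\varphi(H+tW)$ is convex for all $H\in\X$ and $W\in\Lambda$. The cone $\Lambda$ spans $\X$. Indeed, the matrices $e_i\odot e_j$ and $(e_i+e_j)\odot(e_i-e_j)$ with $i\ne j$ span $\Sym_0$, and together with $e_1\odot e_1$ they span $\Sym$.

\begin{lemma}\label{le:plane}
For all $A,B\in\X$ there is $(\alpha,\beta)\ne(0,0)$ with $\alpha A+\beta B\in\Lambda$.
\end{lemma}
\begin{proof}
Let $\tau(H)$ be the middle eigenvalue of $H$ if $N=3$, and its trace if $N=2$. The function $\tau$ is continuous and odd. Hence it vanishes at $W=A\cos\vartheta+B\sin\vartheta$ for some $\vartheta\in[0,\pi]$. This matrix has at most one positive and at most one negative eigenvalue. Therefore $W=b\otimes b-c\otimes c=(b+c)\odot(b-c)$ for some $b,c\in\R^N$.
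\end{proof}

The next lemma is due to Kirchheim and Kristensen \cite{KK}. We include their short argument.

\begin{lemma}\label{le:KK}
Let $\varphi:\X\to\R$ be homogeneous and $\Lambda$-convex, and let $W\in\Lambda$. Then
\begin{equation}\label{eq:subadd}
 \varphi(H+W)\le\varphi(H)+\varphi(W)\qquad\text{for all }H\in\X,
\end{equation}
and there is a linear function $l\le\varphi$ with $l(W)=\varphi(W)$.
\end{lemma}
\begin{proof}
In a basis taken from $\Lambda$, the function $\varphi$ is separately convex. It is thus locally Lipschitz and, by homogeneity, Lipschitz. Convexity along $W$ gives
\[
 \varphi(H+W)-\varphi(H)\le\lim_{t\to\infty}\frac{\varphi(H+tW)-\varphi(H)}t=\varphi(W).
\]
For the second claim we may assume $W\neq0$, since any linear minorant serves for $W=0$. By \eqref{eq:subadd}, the quantity $\varphi(H+tW)-t\varphi(W)$ is nonincreasing in $t\ge0$. It is bounded below by $-\operatorname{Lip}(\varphi)|H|$. Its limit $\varphi_1(H)$ as $t\to\infty$ is homogeneous and $\Lambda$-convex, and
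\[
 \varphi_1\le\varphi,\qquad\varphi_1(H+tW)=\varphi_1(H)+t\varphi(W)\quad\text{for all }t\in\R .
\]
Complete $W_1=W$ to a basis $W_1,\dots,W_m\in\Lambda$ of $\X$, and obtain $\varphi_j$ from $\varphi_{j-1}$ and $W_j$ in the same way. Each step preserves the translation identities of the earlier steps. Hence $l=\varphi_m$ is linear and has the required properties.
\end{proof}

\begin{theorem}\label{th:convex}
Let $N\in\{2,3\}$. Every homogeneous $\Lambda$-convex function $\varphi:\X\to\R$ is convex.
\end{theorem}
\begin{proof}
We have to show that $\varphi(A+B)\le\varphi(A)+\varphi(B)$. Let $W=\alpha A+\beta B\in\Lambda$ be given by Lemma \ref{le:plane}. We may multiply $(\alpha,\beta)$ by any nonzero number.

\textbf{Case 1:} $\alpha\beta<0$. We normalize so that $W=A/\theta-B/(1-\theta)$ with $0<\theta<1$. Convexity along $W$ yields
\[
 \varphi(A+B)\le\theta\,\varphi\Big(\frac A\theta\Big)+(1-\theta)\,\varphi\Big(\frac B{1-\theta}\Big)=\varphi(A)+\varphi(B).
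\]

\textbf{Case 2:} $\alpha\beta\ge0$. After exchanging $A$ and $B$ if necessary, we normalize so that $W=A+\beta B$ with $0\le\beta\le1$. Lemma \ref{le:KK} gives $\varphi(W)=l(A)+\beta l(B)\le\varphi(A)+\beta\varphi(B)$, and then
\[
 \varphi(A+B)\le(1-\beta)\varphi(B)+\varphi(W)\le\varphi(A)+\varphi(B).\qedhere
\]
\end{proof}

\subsection{A pointwise multiplier rule}
Let $\V_\X$ be the space of all $v\in C_c^\infty(\Omega)^N$ for which $\e v$ takes values in $\X$. Thus $\V_{\Sym_0}=\V$.

\begin{theorem}\label{th:rule}
Let $N\in\{2,3\}$ and $0\le k\in L^1(\Omega)$. Let $f:\Omega\times\X\to\R$ be measurable in $x$, and let $f(x,\cdot)$ be homogeneous and $k(x)$-Lipschitz for a.e.\ $x$. Suppose that a linear functional $\ell$ satisfies
\[
 \ell(v)\le\int_\Omega f(x,\e v)\qquad\text{for all }v\in\V_\X .
\]
Then there is a measurable $\lambda:\Omega\to\X$ with $|\lambda|\le k$ such that
\[
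 \ell(v)=\int_\Omega\lambda:\e v\quad\text{for all }v\in\V_\X,\qquad
 \lambda(x):H\le f(x,H)\quad\text{for all }H\in\X\text{ and a.e. }x .
\]
\end{theorem}
\begin{proof}
The bound $|\lambda|\le k$ follows from the last inequality.

\textbf{Step 1: convex integrands.} Suppose that $f(x,\cdot)$ is convex. Then $\Phi\mapsto\int_\Omega f(x,\Phi)$ is sublinear and continuous on $L^1(\Omega,(1+k)\,dx;\X)$. By the Hahn--Banach theorem, the functional $\e v\mapsto\ell(v)$ extends to a linear minorant of it. This extension is continuous, so it has the form $\Phi\mapsto\int_\Omega\lambda:\Phi$. Testing with $\Phi=1_AH$, for measurable $A$ and $H$ in a countable dense set, gives the pointwise inequality.

\textbf{Step 2: reduction to $\ell=0$.} Step 1, applied to $k(x)|H|$, represents $\ell$ by a field $\lambda_0$ with $|\lambda_0|\le k$. We replace $f$ by $f-\lambda_0:H$ and $k$ by $2k$, and may then assume $\ell=0$. Let $\mathcal F$ be the class of all integrands that satisfy the hypotheses with this $k$ and with $\ell=0$.

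\textbf{Step 3: $\mathcal F$ is stable under lamination.} For $f\in\mathcal F$, $\theta\in[0,1]$ and $W\in\Lambda$ put
\[
 f_{\theta,W}(x,H)=\theta f(x,H+(1-\theta)W)+(1-\theta)f(x,H-\theta W),\qquad
 \mathcal Rf=\inf_{\theta,W}f_{\theta,W}\le f .
\]
We claim that $\mathcal Rf\in\mathcal F$. By continuity, the infimum may be taken over a dense sequence $(\theta_i,W_i)$, where $W_i=a_i\odot\xi_i$ and $|\xi_i|=1$. Fix $v\in\V_\X$ and a measurable partition $A_1,\dots,A_m$ of $\Omega$. We first show that
\begin{equation}\label{eq:partition}
 \sum_{i=1}^m\int_{A_i}f_{\theta_i,W_i}(x,\e v)\ge0 .
\end{equation}

Let $h_i$ be the $1$-periodic function that equals $1-\theta_i$ on $[0,\theta_i)$ and $-\theta_i$ on $[\theta_i,1)$, and set
\[
 \Theta_n(x)=\sum_{i=1}^m1_{A_i}(x)\,h_i(n\,\xi_i\cdot x)\,W_i .
\]
For bounded periodic $h$, the functions $h(n\,\xi_i\cdot x)$ converge weakly$^*$ in $L^\infty$ to the mean of $h$. Hence $\int_\Omega f(x,\e v+\Theta_n)$ converges to the left-hand side of \eqref{eq:partition}.

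Next we approximate $\Theta_n$ by strain fields. Let $\psi_i$ be a mollification of $h_i$. It satisfies $|\psi_i|\le1$ and has mean zero, so $\psi_i=\phi_i''$ for a smooth periodic $\phi_i$. For $\zeta_i\in C_c^\infty(\Omega)$ define $\Psi_{i,n}(x)=n^{-2}\zeta_i(x)\phi_i(n\,\xi_i\cdot x)$ and
\[
 v_{i,n}=\begin{cases}
 (\xi_i\cdot\nabla\Psi_{i,n})\,a_i&\text{if }\X=\Sym,\\
 (\xi_i\cdot\nabla\Psi_{i,n})\,a_i-(a_i\cdot\nabla\Psi_{i,n})\,\xi_i&\text{if }\X=\Sym_0 .
 \end{cases}
\]
In the second case $v_{i,n}$ is solenoidal and $a_i\cdot\xi_i=0$. In both cases, therefore, $v_{i,n}\in\V_\X$ and $\e v_{i,n}=\zeta_i\psi_i(n\,\xi_i\cdot x)W_i+O(1/n)$ uniformly. For $v_n=\sum_iv_{i,n}$ it follows that
\[
 \limsup_{n\to\infty}\int_\Omega k\,|\e v_n-\Theta_n|
 \le\sum_{i=1}^m|W_i|\Big(\int_\Omega k\,|\zeta_i-1_{A_i}|+\norm k_{L^1}\norm{\psi_i-h_i}_{L^1(0,1)}\Big).
\]
The right-hand side can be made arbitrarily small. Since $\int_\Omega f(x,\e v+\e v_n)\ge0$, this proves \eqref{eq:partition}.

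Choose the partition so that $A_i$ selects an index at which $\min_{i\le m}f_{\theta_i,W_i}(x,\e v(x))$ is attained, and let $m\to\infty$. Monotone convergence gives $\int_\Omega\mathcal Rf(x,\e v)\ge0$. Taking $v=0$ and using $\mathcal Rf(x,0)\le0$, we find $\mathcal Rf(x,0)=0$ a.e. Thus $\mathcal Rf(x,\cdot)$ is an infimum of $k(x)$-Lipschitz functions that is finite at one point, and so it is $k(x)$-Lipschitz. It is homogeneous because $\Lambda$ is a cone. This proves the claim.

\textbf{Step 4: conclusion.} We iterate as in Kohn and Strang \cite{KS}. The integrands $\mathcal R^jf\in\mathcal F$ decrease and are bounded in modulus by $k(x)|H|$. Their limit $\tilde f\le f$ belongs to $\mathcal F$ by dominated convergence. From $\mathcal R^{j+1}f\le(\mathcal R^jf)_{\theta,W}$ we get $\tilde f\le\tilde f_{\theta,W}$, so $\tilde f(x,\cdot)$ is $\Lambda$-convex. It is convex by Theorem \ref{th:convex}, and Step 1 applied to $\tilde f$ finishes the proof.
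\end{proof}

\section{Primal optimality conditions}\label{s:primal}
Equation \eqref{eq:state} need not have a unique solution, so there may be no solution operator to differentiate. Instead we construct feasible curves through a given feasible pair $(\bar y,\bar u)$.

Let $s=\min(r,2)$ and $w=(1+|\e\bar y|)^{r-2}$. We use the following reflexive spaces of $\Sym_0$-valued fields, which are dual to each other under $\int_\Omega\Phi:F$:
\[
 X=L^2(w\,dx),\quad X'=L^2(w^{-1}dx)\quad\text{if }r\ge2;\qquad X=L^r,\quad X'=L^{r'}\quad\text{if }r<2 .
\]
We have $L^r\hookrightarrow X\hookrightarrow L^s$ and $L^{s'}\hookrightarrow X'\hookrightarrow L^{r'}$. Smooth fields are dense in $X'$, and every measurable field bounded by $w$ belongs to $X'$. Since $s>3N/(N+2)$, the embedding $W_0^{1,s}\hookrightarrow L^{2s'}$ is compact. For $z\in\V$ we define the linearized stress
\[
 G_z=\sa'(x,\e\bar y;\e z)-2\varrho\dev(\bar y\odot z)\in X' .
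\]

\begin{lemma}\label{le:curve}
There are constants $C,\gamma\ge0$, with $\gamma=0$ if $\varrho=0$, that have the following property. For all $z\in\V$ and $F\in C_c^\infty(\R^N;\Sym)$, and for small $t>0$, there is $d_t\in Y$ such that the pair
\[
 (\bar y+tz+d_t,\ \bar u-t\Div F-\gamma d_t)
\]
satisfies \eqref{eq:state}. Moreover, $d_t\to0$ in $Y$ and $\limsup_{t\downarrow0}\norm{d_t}/t\le C\norm{\dev F-G_z}_{X'}$.
\end{lemma}
\begin{proof}
Write $\mathsf T(y)=\sa(x,\e y)-\varrho\dev(y\otimes y)$ and $y_t=\bar y+tz$, where $t\norm{\e z}_{L^\infty}\le1$. The equation to be solved for $d=d_t$ is
\begin{equation}\label{eq:d}
 \langle B_td,v\rangle:=\int_\Omega(\mathsf T(y_t+d)-\mathsf T(y_t)):\e v+\gamma(d,v)=t\int_\Omega\Xi_t:\e v\qquad\text{for all }v\in Y,
\end{equation}
with $\Xi_t=\dev F-(\mathsf T(y_t)-\mathsf T(\bar y))/t$. The difference quotient is bounded by a multiple of $w+|\bar y|+1$. Assumption \ref{ass}(3) and dominated convergence give $\Xi_t\to\dev F-G_z$ in $X'$.

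Let $\mathcal K=\{d\in Y:\norm{\e d}_{L^r}\le1\}$. For $d\in\mathcal K$ put $m=1+|\e y_t|+|\e(y_t+d)|$ and $I=\int_\Omega m^{r-2}|\e d|^2$. If $r\ge2$, we use $m\ge\frac12(1+|\e\bar y|)$ and $m\ge|\e d|$. If $r<2$, we use H\"older's inequality in the form $\norm{\e d}_{L^r}^2\le I\norm m_{L^r}^{2-r}$. In both cases Assumption \ref{ass}(1) yields, with $q=\max(r,2)$,
\[
 \int_\Omega\big(\sa(x,\e(y_t+d))-\sa(x,\e y_t)\big):\e d\ \ge\ \mu I\ \ge\ 2c\norm{\e d}_X^2+c\norm{\e d}_{L^r}^q,
\]
where $c>0$ does not depend on $z$, $F$, $t$ or $d$. After integration by parts, the convective part of $\langle B_td,d\rangle$ equals $\varrho\int_\Omega(d\otimes d):\e y_t$. By Korn's inequality and Ehrling's lemma, its modulus is at most
\[
 \varrho\norm{\e y_t}_{L^s}\norm d_{L^{2s'}}^2\le c\norm{\e d}_X^2+\gamma\norm d^2 .
\]
This fixes $\gamma$, again independently of $z$, $F$, $t$ and $d$. Consequently,
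\begin{equation}\label{eq:coercive}
 \langle B_td,d\rangle\ge c\norm{\e d}_X^2+c\norm{\e d}_{L^r}^q\qquad\text{for all }d\in\mathcal K .
\end{equation}

The operator $B_t:Y\to Y'$ is the sum of a bounded continuous monotone operator and a weak-to-strong continuous one. It is therefore bounded and pseudomonotone. Variational inequalities for such operators are solvable on nonempty closed bounded convex sets \cite[Chapter 2, Theorem 8.1]{Lions}. So there is $d_t\in\mathcal K$ with
\[
 \langle B_td_t,v-d_t\rangle\ge t\int_\Omega\Xi_t:\e(v-d_t)\qquad\text{for all }v\in\mathcal K .
\]
Taking $v=0$ and using \eqref{eq:coercive}, we obtain $\norm{\e d_t}_X\le t\norm{\Xi_t}_{X'}/c$ and $\norm{\e d_t}_{L^r}^q=O(t^2)$. For small $t$ the point $d_t$ is interior to $\mathcal K$, and hence it solves \eqref{eq:d}. Finally, $\norm{d_t}$ is bounded by a fixed multiple of $\norm{\e d_t}_X$.
\end{proof}

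From now on, $J_y,J_u\in U$ denote the partial gradients of $J$ at $(\bar y,\bar u)$.

\begin{proposition}\label{pr:primal}
Let $(\bar y,\bar u)$ be a local minimizer of \eqref{eq:P} in $Y\times U$, and let $p=-J_u$. Then $p\in W_0^{1,s}(\Omega)^N$, $\nabla\cdot p=0$, $\e p\in X$, and
\begin{equation}\label{eq:primal}
 \int_\Omega\e p:G_z\le(J_y,z)\qquad\text{for all }z\in\V .
\end{equation}
\end{proposition}
\begin{proof}
Along the curves of Lemma \ref{le:curve}, local optimality gives
\begin{equation}\label{eq:alongcurve}
 0\le(J_y,tz+d_t)+(p,t\Div F+\gamma d_t)+o(t).
\end{equation}
We divide by $t$ and let $t\downarrow0$. With $C'=C\norm{J_y+\gamma p}$, this yields
\begin{equation}\label{eq:approx}
 (J_y,z)+(p,\Div F)\ge-C'\norm{\dev F-G_z}_{X'} .
\end{equation}
For $z=0$ and $\pm F$ we get $|(p,\Div F)|\le C'\norm{\dev F}_{X'}$. Hence there is $\Phi\in X$ such that $(p,\Div F)=-\int_\Omega\Phi:F$ for all $F\in C_c^\infty(\R^N;\Sym)$. If $p$ and $\Phi$ are extended by zero, this says that $\e p=\Phi$ in $\R^N$. Korn's inequality, applied to mollifications, shows that $p\in W^{1,s}(\R^N)^N$. Since $p$ vanishes outside the Lipschitz domain $\Omega$, it belongs to $W_0^{1,s}(\Omega)^N$. It is solenoidal because $\Phi$ is trace-free. Letting $\dev F\to G_z$ in $X'$ in \eqref{eq:approx} proves \eqref{eq:primal}.
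\end{proof}

\section{Strong stationarity}\label{s:strong}
Inequality \eqref{eq:primal} corresponds to the integrated condition of \cite{DQ}. The multiplier rule turns it into a pointwise one.

\begin{theorem}[Pointwise strong stationarity]\label{th:main}
Let $N\in\{2,3\}$, let Assumption \ref{ass} hold, and let $(\bar y,\bar u)$ be a local minimizer of \eqref{eq:P}. Then there are a solenoidal $p\in W_0^{1,\min(r,2)}(\Omega)^N$ and a multiplier $\lambda\in L^{\min(r,r')}(\Omega;\Sym_0)$ such that
\begin{subequations}\label{eq:S}
\begin{align}
 &\int_\Omega\lambda:\e v-2\varrho\int_\Omega\e p:(\bar y\odot v)=(J_y,v)&&\text{for all }v\in\V,\label{eq:Sa}\\
 &p+J_u=0&&\text{a.e. in }\Omega,\label{eq:Sb}\\
 &\lambda(x):H\ge\e p(x):\sa'(x,\e\bar y(x);H)&&\text{for all }H\in\Sym_0\text{ and a.e. }x .\label{eq:Sc}
\end{align}
\end{subequations}
\end{theorem}
\begin{proof}
Take $p$ from Proposition \ref{pr:primal} and define
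\[
 f(x,H)=-\e p(x):\sa'(x,\e\bar y(x);H),\qquad
 \ell(v)=-(J_y,v)-2\varrho\int_\Omega\e p:(\bar y\odot v).
\]
The integrand $f$ is measurable in $x$, as a limit of difference quotients, and homogeneous in $H$. By Assumption \ref{ass}(2) it is $k(x)$-Lipschitz, with $k=2^{|r-2|}Lw|\e p|$. If $r\ge2$, then $w\,\e p\in X'\subset L^{r'}$. If $r<2$, then $w\le1$ and $k\in L^r$. Inequality \eqref{eq:primal} states that $\ell(v)\le\int_\Omega f(x,\e v)$ on $\V$. We apply Theorem \ref{th:rule} with $\X=\Sym_0$ and let $\lambda$ be the negative of the resulting multiplier.
\end{proof}

Condition \eqref{eq:Sc} says that $(-\lambda(x),\e p(x))$ is a Fr\'echet normal to the graph of $\sa(x,\cdot)$. This is the finite-dimensional notion of strong stationarity \cite{FKO}, imposed at almost every point. Wherever $\sa(x,\cdot)$ is differentiable at $\e\bar y(x)$, it reduces to $\lambda=\partial_E\sa(x,\e\bar y)^*\e p$. We show next that, in the setting of \cite{DQ}, the system loses no first-order information.

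\begin{theorem}\label{th:equiv}
Let $r=2$ and $\varrho=0$. Then \eqref{eq:state} defines a directionally differentiable solution operator $S:U\to Y$. A pair $(\bar y,\bar u)=(S(\bar u),\bar u)$ satisfies the B-stationarity condition
\begin{equation}\label{eq:B}
 (J_y,S'(\bar u;h))+(J_u,h)\ge0\qquad\text{for all }h\in U
\end{equation}
if and only if \eqref{eq:S} holds for some $p\in Y$ and $\lambda\in L^2(\Omega;\Sym_0)$.
\end{theorem}
\begin{proof}
Differentiability is shown as in \cite[Section 2]{DQ}. Both $\sa(x,\cdot)$ and $\sa'(x,\e\bar y;\cdot)$ are uniformly Lipschitz and strongly monotone. Hence $S$ is well defined, and for each $h\in U$ there is a unique $z\in Y$ with
\begin{equation}\label{eq:lin}
 \int_\Omega\sa'(x,\e\bar y;\e z):\e v=(h,v)\qquad\text{for all }v\in Y .
\end{equation}
Strong monotonicity and dominated convergence give
\[
 \mu\norm{\e(S(\bar u+th)-\bar y-tz)}\le\norm{\sa(x,\e\bar y+t\e z)-\sa(x,\e\bar y)-t\sa'(x,\e\bar y;\e z)}=o(t),
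\]
so that $z=S'(\bar u;h)$.

Suppose that \eqref{eq:B} holds. Since $\gamma=0$, its instance $h=-\Div F$ is \eqref{eq:alongcurve}. That was the only use of optimality in the proofs above, so \eqref{eq:S} follows. Conversely, suppose that \eqref{eq:S} holds. By density we may test \eqref{eq:Sa} with $z$, and we test \eqref{eq:lin} with $p$. This gives
\[
 (J_y,z)+(J_u,h)=\int_\Omega\big(\lambda:\e z-\e p:\sa'(x,\e\bar y;\e z)\big)\ge0 .\qedhere
\]
\end{proof}

As an application, consider a fluid that thickens when its strain rate leaves a closed convex set $K\subset\Sym_0$ containing $0$:
\begin{equation}\label{eq:K}
 \sa(E)=\mu E+\nu(E-P_KE),\qquad\mu,\nu>0 .
\end{equation}
Assumption \ref{ass} holds with $r=2$ whenever the projection $P_K$ is directionally differentiable. This is the case for all semialgebraic $K$, including polyhedra and Tresca's set. The ball of radius $g$ gives \eqref{eq:DS}. We write $T_K$ and $N_K$ for the tangent and normal cones in $\Sym_0$.

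\begin{corollary}
For such a law, write the multiplier of Theorem \ref{th:main} as $\lambda=\mu\,\e p+\nu\lambda_0$. On the set $\{\e\bar y\in K\}$, condition \eqref{eq:Sc} is equivalent to
\[
 -\lambda_0\in N_K(\e\bar y),\qquad\e p-\lambda_0\in T_K(\e\bar y)\qquad\text{a.e.}
\]
In particular, for the law \eqref{eq:DS} we have
\[
 \lambda_0\in\R\,\e\bar y\quad\text{and}\quad\e p:\e\bar y\ \le\ \lambda_0:\e\bar y\ \le\ 0\qquad\text{a.e. on }\{|\e\bar y|=g\}.
\]
\end{corollary}
\begin{proof}
Let $E=\e\bar y(x)\in K$, and let $H=H_T+H_N$ be Moreau's decomposition with respect to $T_K(E)$ and $N_K(E)$. Then $P_K'(E;H)=H_T$ by \cite{Zarantonello}. Hence \eqref{eq:Sc} reads $\lambda_0:H_T+(\lambda_0-\e p):H_N\ge0$ for all $H$. This is equivalent to the two inclusions, because the cones are polar to each other. On the boundary of the ball, $N_K(E)=[0,\infty)E$.
\end{proof}

\begin{remark}
Theorems \ref{th:main} and \ref{th:equiv} also hold for compressible materials, that is, for $\varrho=0$, $Y=W_0^{1,r}(\Omega)^N$ and laws $\sa:\Omega\times\Sym\to\Sym$. In the proofs one omits $\dev$ and the divergence constraint, and applies Theorem \ref{th:rule} with $\X=\Sym$. Volume forces are the only controls needed.
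\end{remark}

\section{Sharpness of the assumptions}\label{s:sharp}
In this section $r=2$, $\varrho=0$, and $\Omega$ is the unit ball. We fix concentric balls $B\Subset B'\Subset\Omega$ and a function $\chi\in C_c^\infty(B';[0,1])$ with $\chi=1$ on $B$. For every trace-free matrix $A$,
\begin{equation}\label{eq:extension}
 \text{there is }v\in\V\text{ with }v(x)=Ax\text{ on }B'.
\end{equation}
Indeed, take $v_i=\frac1N\sum_j\partial_j\big(\zeta\,[(Ax)_ix_j-(Ax)_jx_i]\big)$, where $\zeta\in C_c^\infty(\Omega)$ equals $1$ on $B'$.

The laws constructed below depend on $x$. Each is the gradient, with respect to $E$, of a strongly convex potential, and each is smooth except at $E=0$.

\subsection{The dimension and the symmetrized gradient}
We treat two settings together:
\begin{itemize}
\item[(I)] $N\ge4$, $D=\e$ and $\X=\Sym_0$;
\item[(II)] $N\ge2$, $D=\nabla$ and $\X$ is the space of all trace-free matrices.
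\end{itemize}
In \eqref{eq:P}, Assumption \ref{ass} and \eqref{eq:S}, we read $D$ for $\e$ and $\X$ for $\Sym_0$. The idea of using a weak-$L^1$ estimate for a plane that avoids the wave cone comes from M\"uller \cite{Muller}.

Consider the blocks $\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Let $H_1,H_2\in\X$ be the matrices obtained by placing the respective block on the diagonal, twice in case (I) and once in case (II), filling up with zeros and normalizing to unit length. The nonzero elements of $\mathbb P=\operatorname{span}(H_1,H_2)$ have rank four in case (I) and rank two in case (II). Let $\Pi$ be the orthogonal projection of $\R^{N\times N}$ onto $\mathbb P^\perp$. By the rank condition, the symbol of the operator $\Pi D$ is injective at every real $\xi\ne0$. We use two classical consequences.

First, distributional solutions of $\Pi Dv=0$ are real analytic, since they solve the elliptic system $(\Pi D)^*\Pi Dv=0$ with constant coefficients. Second, for compactly supported $v\in H^1(\R^N)^N$, the field $\nabla v$ is obtained from $\Pi Dv$ by a Fourier multiplier that is smooth away from $0$ and homogeneous of degree zero. The Calder\'on--Zygmund theorem \cite{Stein} therefore gives
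\begin{equation}\label{eq:weak}
 \sup_{\tau>0}\ \tau\,\big|\{|\nabla v|>\tau\}\big|\le C\norm{\Pi Dv}_{L^1}.
\end{equation}

Choose nonzero $\chi_1,\chi_2\in C_c^\infty(B)$ with disjoint supports. Write $E_i=E:H_i$ and, for $M\ge1$, put
\begin{align*}
 \omega(x,E)&=\chi_1(x)E_1E_2+\chi_2(x)(E_1^2-E_2^2),\\
 \mathsf h_M(x,E)&=\big(|E|^4+M|\Pi E|^4+M\omega(x,E)^2\big)^{1/4}.
\end{align*}

\begin{lemma}\label{le:rigid}
For every $\Phi\in C_c^\infty(B;\X)$ there is $M$ such that
\[
 \int_B\Phi:Dv\le\int_B\mathsf h_M(x,Dv)\qquad\text{for all }v\in H^1(B)^N .
\]
\end{lemma}
\begin{proof}
Otherwise there are $v_n$ with $\int_B\Phi:Dv_n=1>\int_B\mathsf h_n(x,Dv_n)$. Then $Dv_n$ is bounded in $L^1(B)$, while $\Pi Dv_n$ and $|\omega(x,Dv_n)|^{1/2}$ tend to zero in $L^1(B)$. After subtracting elements of the kernel of $D$ and passing to a subsequence, we have $v_n\to v$ in $L^1(B)$. In case (II) this is Rellich's theorem. In case (I) it follows from the Poincar\'e inequality in $BD(B)$ and the compact embedding $BD(B)\hookrightarrow L^1(B)$ \cite[Chapter II]{Temam}.

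The limit satisfies $\Pi Dv=0$, so it is analytic, and $\int_B\Phi:Dv=1$. For $\zeta\in C_c^\infty(B)$ we have $\Pi D(\zeta(v_n-v))\to0$ in $L^1$. By \eqref{eq:weak}, $Dv_n\to Dv$ locally in measure, and hence $\omega(x,Dv)=0$. So each of the analytic functions $(Dv)_1(Dv)_2$ and $(Dv)_1^2-(Dv)_2^2$ vanishes on a nonempty open set, and thus on all of $B$. It follows that $Dv=0$, a contradiction.
\end{proof}

\begin{theorem}\label{th:dim}
In each of the settings \textup{(I)} and \textup{(II)} there are a law satisfying Assumption \ref{ass} and a cost \eqref{eq:tracking}, with $z_d,u_d\in C_c^\infty(\Omega)^N$, such that $(0,0)$ is the unique global minimizer of \eqref{eq:P}, but \eqref{eq:S} has no solution with $\lambda\in L^1(\Omega;\X)$.
\end{theorem}
\begin{proof}
Fix $\Phi\in C_c^\infty(B;\X)$ with $\int_B\Phi:H_1>\sqrt2\,|\Omega|$, and let $\mathsf h=\mathsf h_M$ be given by Lemma \ref{le:rigid}. Choose $Q\in\X\cap\mathbb P^\perp$ with $|Q|=1$, and define on $\X$
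\[
 \sa(x,E)=\nabla_E\Big(\tfrac12|E|^2+\delta\chi(x)\,(Q:E)\,\mathsf h(x,E)\Big).
\]
The potential is smooth for $E\ne0$ and homogeneous of degree two. For small $\delta>0$, Assumption \ref{ass} therefore holds, and $\sa'(x,0;H)=\sa(x,H)$. Let $\partial_Q$ denote the derivative in $E$ along $Q$. Then
\[
 Q:\sa(x,E)=Q:E+\delta\chi f(x,E),\qquad f=\mathsf h+(Q:E)\,\partial_Q\mathsf h .
\]
Since $\partial_Q(\mathsf h^4)=4(|E|^2+M|\Pi E|^2)\,Q:E$, we have $f\ge\mathsf h$, with equality on $\mathbb P$.

By \eqref{eq:extension} there is $p\in\V$ with $Dp=-Q$ on $B'$. Then, throughout $\Omega$,
\begin{equation}\label{eq:pa}
 Dp:\sa(x,E)=Dp:E-\delta\chi f(x,E).
\end{equation}
Set $\alpha=1$, $u_d=p$ and $z_d=\Div(Dp-\delta\Phi)$. For a feasible pair $(y,u)$ we test the state equation with $p$ and obtain
\[
 J(y,u)-J(0,0)=\tfrac12\norm y^2+\tfrac12\norm u^2+\delta\int_\Omega\big(\chi f(x,Dy)-\Phi:Dy\big).
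\]
The integral is nonnegative by Lemma \ref{le:rigid}. Hence $(0,0)$ is the unique global minimizer.

Suppose that \eqref{eq:S} has a solution. By \eqref{eq:Sb}, the adjoint state is $p$. By \eqref{eq:Sa}, \eqref{eq:Sc} and \eqref{eq:pa}, the field $\kappa=(Dp-\lambda)/\delta$ satisfies
\[
 \int_\Omega\kappa:Dv=\int_\Omega\Phi:Dv\quad\text{for all }v\in\V,\qquad\kappa(x):H\le\chi(x)f(x,H)\quad\text{for all }H\in\X .
\]
In particular, $\kappa=0$ outside $B'$. For each $x$, the form $\omega(x,\cdot)$ vanishes on two orthogonal lines of $\mathbb P$, and on these lines $f(x,E)=|E|$. Decomposing $H_1$ along them gives $\kappa:H_1\le\sqrt2$ a.e. Finally we take $v\in\V$ with $Dv=H_1$ on $B'$ and find
\[
 \int_B\Phi:H_1=\int_{B'}\kappa:H_1\le\sqrt2\,|\Omega| .
\]
This contradicts the choice of $\Phi$.
\end{proof}

\begin{remark}
The example shows that Theorem \ref{th:rule} fails on $\Sym_0$ for $N\ge4$. Its proof used the dimension only through Theorem \ref{th:convex}, which therefore also fails on $\Sym_0$ for every $N\ge4$.
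\end{remark}

\subsection{Directional differentiability}
For a law that is merely Lipschitz, the natural substitute for \eqref{eq:Sc} is the adjoint inclusion
\begin{equation}\label{eq:C}
 \lambda(x)\in\big\{A^*\e p(x):\ A\in\partial_C\sa(x,\e\bar y(x))\big\}\qquad\text{for a.e. }x,
\end{equation}
where $\partial_C$ is Clarke's generalized Jacobian with respect to $E$ \cite{Clarke}. We show that this is not a necessary condition. Our material is a laminate whose layers become thinner as the strain rate decreases, so that small forces see only its homogenized viscosity. The construction builds on the classical formula for laminates \cite{Tartar}. The use of homogenization for counterexamples in control goes back to Murat \cite{Murat}.

\begin{theorem}\label{th:clarke}
Let $N=2$. There are a continuous law satisfying Assumption \ref{ass}, except for item \textup{(3)}, and a cost \eqref{eq:tracking}, with $z_d,u_d\in C_c^\infty(\Omega)^2$, such that $(0,0)$ is the unique global minimizer of \eqref{eq:P}, but the system \eqref{eq:Sa}, \eqref{eq:Sb}, \eqref{eq:C} has no solution.
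\end{theorem}
\begin{proof}
We identify $\Sym_0$ with $\R^2$ through the orthonormal basis
\[
 B_1=\sqrt2\,e_1\odot e_2,\qquad B_2=\tfrac1{\sqrt2}(e_1\otimes e_1-e_2\otimes e_2).
\]
Two parameters $0<\eta\le\delta\le1$ will be chosen, first $\delta$ and then $\eta$. Constants $C$ and terms $O(\cdot)$ are uniform in both parameters, whereas $C_\eta$ may depend on $\eta$.

\textbf{Step 1: the law.} Take $\phi\in C_c^\infty(-1,1)$ with $\sum_{j\in\mathbb Z}\phi(\cdot+j)^2=1$. For $Z\in\R^2\setminus\{0\}$ put $\phi_j(Z)=\phi(\eta\log|Z|+j)$, $n_j=e^{j/\eta}$ and
\begin{gather*}
 b(x,Z)=\delta\chi(x)\sum_{j\in\mathbb Z}\phi_j(Z)\sin(n_jx_1),\qquad c(x)=\tfrac12\delta^2\chi(x)^2,\\
 R(x,Z)=-b\,Z_1Z_2+\tfrac12(b^2-c)Z_2^2,\qquad R(x,0)=0 .
\end{gather*}
For each $Z$, at most two of the $\phi_j(Z)$ are nonzero, and their indices are consecutive. Hence $|b|\le\sqrt2\,\delta$ and $|Z||\nabla_Zb|+|Z|^2|\nabla_Z^2b|\le C\eta$. Subscripts on $R$ denote derivatives in $Z$. For $Z\ne0$ we obtain
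\begin{equation}\label{eq:hessian}
 R_{11}=O(\eta),\qquad R_{12}=-b+O(\eta),\qquad R_{22}=b^2-c+O(\eta).
\end{equation}
In particular, $\nabla_ZR$ is $C\delta$-Lipschitz in $Z$. For small $\delta$ the map $Z\mapsto Z+R_1(x,Z)B_1$ is thus a bi-Lipschitz bijection of $\R^2$, and we may define $\sa$ by
\begin{equation}\label{eq:law}
 \sa\big(x,Z+R_1(x,Z)B_1\big)=Z-R_2(x,Z)B_2 .
\end{equation}
This law is continuous, $\sa(x,0)=0$, and $\sa(x,E)=E$ outside $B'$. The map $E\mapsto\sa(x,E)-E$ is $C\delta$-Lipschitz, so Assumption \ref{ass}(1)--(2) holds for small $\delta$. For $E\ne0$, differentiating \eqref{eq:law} and using \eqref{eq:hessian} gives
\begin{equation}\label{eq:A22}
 \frac{\partial\sa_1}{\partial E_2}=\frac{\partial\sa_2}{\partial E_1}=-\frac{R_{12}}{1+R_{11}},\qquad
 \frac{\partial\sa_2}{\partial E_2}=1-R_{22}+\frac{R_{12}^2}{1+R_{11}}\ge1+c(x)-C\eta .
\end{equation}
The first identity shows that $\sa$ has a potential. The inequality is preserved under limits and convex combinations, so it holds for the entry $A_{22}$ of every $A\in\partial_C\sa(x,0)$.

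\textbf{Step 2: primitives of the oscillating terms.} By the choice of $c$,
\begin{align*}
 b^2-c=\delta^2\chi^2\sum_j\Big(&-\tfrac12\phi_j^2\cos(2n_jx_1)\\
 &+\phi_j\phi_{j+1}\big[\cos((n_{j+1}-n_j)x_1)-\cos((n_{j+1}+n_j)x_1)\big]\Big).
\end{align*}
Thus $R_1$ and $R_2$ are sums of terms of the form $m(x,Z)\cos(\sigma x_1+\vartheta)$, with a bounded number of nonzero terms at each $Z$. The amplitudes vanish for $x\notin\supp\chi$ and satisfy $|m|+|\nabla_xm|\le C|Z|$ and $|\nabla_Zm|\le C$. A term with index $j$ is supported in $\supp\phi_j$ and has frequency $\sigma\ge n_j$. Hence $1/\sigma\le e^{1/\eta}|Z|$ on its support. Replacing each cosine by $\sigma^{-1}\sin(\sigma x_1+\vartheta)$, we obtain functions $P_1,P_2\in C^1(\Omega\times\R^2)$ that vanish for $x\notin\supp\chi$ and satisfy
\begin{equation}\label{eq:primitive}
 |P_i|+|\nabla_xP_i-R_ie_1|\le C_\eta|Z|^2,\qquad|\nabla_ZP_i|\le C_\eta|Z| .
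\end{equation}

\textbf{Step 3: comparison with a Newtonian fluid.} Let $(y,u)$ be feasible, and let $y_0\in Y$ solve $\int_\Omega\e y_0:\e v=(u,v)$ for all $v\in Y$. We claim that, if $\delta$ is small enough, independently of $\eta$, then
\begin{equation}\label{eq:quadratic}
 \norm{y-y_0}\le C_\eta\norm u^2 .
\end{equation}
We use two standard estimates for the Stokes system on the disc \cite[Section IV.6]{Galdi}. The first is $\norm{y_0}_{H^2}\le C\norm u$. The second is
\begin{equation}\label{eq:stokes}
 \norm{\nabla d}_{L^{3/2}}\le C\big(\norm G_{L^{3/2}}+\norm{\nabla\cdot d}_{L^{3/2}}\big),
\end{equation}
valid whenever $d\in W_0^{1,3/2}(\Omega)^2$ and $\int_\Omega\e d:\e v=\int_\Omega G:\nabla v$ for all $v\in\V$.

From now on $Z=\e y_0$, and $R_i$ stands for $R_i(x,Z(x))$. Let $g_i(x)=P_i(x,Z(x))$. We write $\mathcal E$ for any field bounded pointwise by $C_\eta(|Z|^2+|Z||\nabla Z|)$. Since $H^1\hookrightarrow L^6$, we have $\norm{\mathcal E}_{L^{3/2}}\le C_\eta\norm u^2$. By \eqref{eq:primitive} and the chain rule,
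\[
 g_i\in W_0^{1,3/2}(\Omega),\qquad\norm{g_i}\le C_\eta\norm u^2,\qquad\nabla g_i=R_ie_1+\mathcal E .
\]
Put $E^*=Z+R_1B_1$ and $d=y-y_0-\sqrt2\,g_1e_2$. Then
\[
 \e d=\e y-E^*+\mathcal E,\qquad\nabla\cdot d=\mathcal E .
\]
For $v\in\V$ we have $B_2:\e v=-\sqrt2\,\partial_2v_2$ and $\int_\Omega\partial_1g_2\,\partial_2v_2=\int_\Omega\partial_2g_2\,\partial_1v_2$. The equations for $y$ and $y_0$, together with \eqref{eq:law}, therefore give
\[
 \int_\Omega\big(\sa(x,\e y)-\sa(x,E^*)\big):\e v=\int_\Omega R_2B_2:\e v=\int_\Omega\mathcal E:\nabla v .
\]
Since $\sa(x,E)-E$ is $C\delta$-Lipschitz in $E$, estimate \eqref{eq:stokes} applies with $|G|\le C\delta|\nabla d|+|\mathcal E|$. We fix $\delta$ so small that the term $C\delta\norm{\nabla d}_{L^{3/2}}$ can be absorbed. Then $\norm{\nabla d}_{L^{3/2}}\le C_\eta\norm u^2$, and \eqref{eq:quadratic} follows from $W_0^{1,3/2}\hookrightarrow L^2$.

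\textbf{Step 4: the control problem.} With $C$ from \eqref{eq:A22}, fix $\eta\le\delta$ so small that $C\eta|\Omega|<\int_\Omega c$. By \eqref{eq:extension} there is $p\in\V$ with $\e p=B_2$ on $B'$. Set $z_d=\Div\e p$ and $u_d=p/\alpha$. Then $(p,u)=\int_\Omega\e y_0:\e p=-(z_d,y_0)$, and \eqref{eq:quadratic} yields
\[
 J(y,u)-J(0,0)=\tfrac12\norm y^2+\tfrac\alpha2\norm u^2-(z_d,y-y_0)\ge\big(\tfrac\alpha2-C_\eta\norm{z_d}\big)\norm u^2 .
\]
For large $\alpha$, the pair $(0,0)$ is the unique global minimizer.

Suppose that \eqref{eq:Sa}, \eqref{eq:Sb} and \eqref{eq:C} hold. By \eqref{eq:Sb} the adjoint state is $p$, and \eqref{eq:Sa} with $v=p$ gives $\int_\Omega\lambda:\e p=\norm{\e p}^2$. On the other hand, \eqref{eq:C} and \eqref{eq:A22} show that $\lambda=\e p$ outside $B'$ and that $\lambda:\e p\ge|\e p|^2+c-C\eta$ in $B'$. Hence
\[
 \int_\Omega\lambda:\e p\ \ge\ \norm{\e p}^2+\int_\Omega c-C\eta|\Omega|\ >\ \norm{\e p}^2,
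\]
which is a contradiction.
\end{proof}

\end{document}
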